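\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\ee}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dint}{\mathrm{d}}

\begin{document}

\title[Uniform convergence of STIT kernels]{A short proof of the uniform convergence rate for STIT kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fraction of $M$ independent stable under iteration (STIT) tessellations in which two points share a cell is a random feature approximation to a kernel. O'Reilly and Tran proved that the approximation converges uniformly on compact sets at an exponential rate, by studying the cells of the superposition of all $M$ tessellations. We give a half-page proof whose only input from stochastic geometry is the probability that one tessellation cuts one ball. The proof also improves the bound. First, the probability of a uniform error $\delta$ is at most $Ce^{-M\delta^2/2}$, so the exponent depends on neither the dimension nor the cut directions. Second, $C$ is explicit, which gives the computable number of tessellations that O'Reilly and Tran asked for. Finally, the same exponent holds for every stationary random tessellation.
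\end{abstract}

\maketitle

\section{Introduction}

The stable under iteration (STIT) tessellations of Nagel and Weiss \cite{NW} partition $\RR^d$ by repeatedly splitting cells with random hyperplanes. When the hyperplanes are axis-aligned, one obtains the Mondrian process of Roy and Teh \cite{RT}. Like the random grids of Rahimi and Recht \cite{RR}, these partitions can serve as random features: the fraction $K_M(x,y)$ of $M$ independent partitions that place $x$ and $y$ in one cell converges to a kernel $K_\infty(x,y)$.

Balog, Lakshminarayanan, Ghahramani, Roy and Teh \cite{Balog} proved a uniform rate for this convergence in the Mondrian case. The main quantitative result of O'Reilly and Tran \cite[Theorem 4.3]{OT} covers every STIT tessellation. It states that for a compact window $W\subset\RR^d$, $\delta>0$ and $\tau\in(0,1)$, the error
\[
\Delta_M:=\sup_{x,y\in W}|K_M(x,y)-K_\infty(x,y)|
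\]
satisfies
\begin{equation}\label{e:OT}
\PP(\Delta_M\ge\delta)\le C M^{d+\frac{d}{2d+1}}
\exp\left(-M\min\left\{\frac{\delta^2}{4d+2},\ \frac{\delta\tau\, h_{\min}(\Pi)}{8h_{\max}(\Pi)}\right\}\right).
\end{equation}
Here $C$ does not depend on $M$, and $h_{\min}(\Pi)$, $h_{\max}(\Pi)$ are the extreme values on the unit sphere of the support function of the zonoid $\Pi$ associated with the tessellation. Their proof superimposes the $M$ tessellations and identifies the typical cell of the result with that of a Poisson hyperplane tessellation. It then combines Campbell's theorem with the mean volume of this cell, the law of its inradius, and a tail bound of Hug and Schneider for its diameter. The last ingredient leaves $C$ unspecified, and \cite[Remark 4.1 and Section 6]{OT} asks for an explicit estimate from which a sufficient $M$ could be computed. Osborne and O'Reilly \cite{OO} later followed the same scheme, with a new circumradius estimate, for the uniformly rotated Mondrian process. We know of no other proof of \eqref{e:OT}.

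How much does one need to know about the cells? The proofs in \cite{Balog,OT,OO} require each point of $W$ to share a cell with a point of a finite net in \emph{all} $M$ tessellations. This calls for control of every cell of the superposition, and for a net whose mesh is exponentially small in $M$. But $K_M$ is an average, so it is enough to handle \emph{most} of the tessellations. We cover $W$ by small balls whose radius does not depend on $M$. Most tessellations cut neither ball of a given pair, and such a tessellation treats all pairs of points from the two balls alike.

Our results are as follows. Theorem \ref{thm:rate} turns this observation into the bound
\begin{equation}\label{e:main}
\PP(\Delta_M\ge\delta)\le 2\left(1+\frac{16\lambda r}{\delta}\right)^{2d}e^{-M\delta^2/2},
\end{equation}
where $\lambda$ is the lifetime of the tessellation and $W$ lies in a ball of radius $r$. Corollary \ref{cor:OT} deduces \eqref{e:OT} for all values of the parameters, together with an explicit sufficient $M$. Corollary \ref{cor:sharp} gives the best possible constant in the exponent, and Proposition \ref{prop:general} extends the rate to other random tessellations. No result of \cite{OT} is used, and we do not revisit its theorems on projections or forests.

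The method is classical. Trapping a family of functions between finitely many upper and lower functions is the bracketing argument of Blum \cite{Blum} and DeHardt \cite{DeHardt}, see \cite[Theorem 2.4.1]{VW}. Applying Hoeffding's inequality over a net is a step we share with \cite{RR,Balog,OT,OO}. The closest argument for random partitions that we know is Scornet's proof \cite[Theorem 3.1]{Scornet} that finite axis-aligned forests converge almost surely at all points simultaneously, which bounds the effect of moving a point by the fraction of trees that separate two nearby points. Related devices for passing from a net to a continuum across discontinuities appear in the work of Plan and Vershynin \cite{PV} on hyperplane tessellations and of Boufounos, Rane and Mansour \cite{BRM} on quantized embeddings. Our contribution is to observe that one choice of brackets replaces all of the cell geometry behind \eqref{e:OT}.

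\section{Background}

We recall the definitions and the two published facts used in the main proof, namely \eqref{e:cap} and \eqref{e:hoeffding}. A general reference on random tessellations is \cite{SW}.

\subsection{STIT tessellations}
A tessellation is a locally finite covering of $\RR^d$ by closed convex sets, its cells, whose interiors are non-empty and pairwise disjoint. We identify it with the closed set $Y$ formed by the cell boundaries. The complement of $Y$ is the disjoint union of the interiors of the cells, so a ball that misses $Y$ lies in the interior of a single cell. All balls in this paper are closed.

Let $\phi$ be a probability measure on $\mathbb{S}^{d-1}$ whose support spans $\RR^d$, and let $\Lambda$ be the measure on hyperplanes $\{x:\langle x,u\rangle=t\}$ induced by $\dint t\,\dint\phi(u)$. Write $[Q]$ for the set of hyperplanes that meet $Q\subset\RR^d$. In the STIT process on a bounded convex window, each current cell $Z$ is split independently at rate $\Lambda([Z])$, by a hyperplane with law $\Lambda(\cdot\cap[Z])/\Lambda([Z])$. Stop the process at time $\lambda>0$. Nagel and Weiss \cite{NW} showed that the partitions obtained in different windows are distributed as the restrictions of one stationary random tessellation $Y$ of $\RR^d$. This is the STIT tessellation with intensity measure $\Lambda$ and lifetime $\lambda$. They also showed that
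\begin{equation}\label{e:cap}
\PP(Y\cap Q=\emptyset)=e^{-\lambda\Lambda([Q])}\qquad\text{for every compact convex } Q\subset\RR^d.
\end{equation}
This formula can be read off from the construction. While $Q$ is uncut it lies in some cell $Z$, and it is then hit at rate $\Lambda([Z])\cdot\Lambda([Q])/\Lambda([Z])=\Lambda([Q])$, whatever $Z$ may be.

A ball $B$ of radius $\rho$ has width $2\rho$ in every direction. Hence $\Lambda([B])=2\rho$ for every $\phi$, and
\begin{equation}\label{e:ball}
\PP(Y\cap B\ne\emptyset)=1-e^{-2\lambda\rho}\le 2\lambda\rho .
\end{equation}

\subsection{Kernels and empirical frequencies}
For independent copies $Y_1,\dots,Y_M$ of $Y$, set
\begin{align*}
K_M(x,y)&:=\frac1M\sum_{m=1}^M 1_{\{x,y\text{ share a cell of }Y_m\}},\\
K_\infty(x,y)&:=\PP(x,y\text{ share a cell of }Y).
\end{align*}
Taking $Q$ in \eqref{e:cap} to be the segment $[x,y]$ gives $K_\infty(x,y)=e^{-\lambda\Lambda([[x,y]])}$, the limiting kernel of \cite{OT}. Points on cell boundaries may be treated by any convention. Our proof encloses $\{\Delta_M\ge\delta\}$ in a finite union of measurable events, so the bounds hold in outer probability and no question of measurability arises.

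For an event $A$ concerning $Y$, let $\PP_M(A)$ be the fraction of $Y_1,\dots,Y_M$ for which $A$ occurs. Hoeffding's inequality \cite[Theorem 1]{Hoeffding} gives
\begin{equation}\label{e:hoeffding}
\PP\big(\PP(A)-\PP_M(A)\ge s\big)\le e^{-2Ms^2},\qquad s>0.
\end{equation}

\section{Uniform kernel approximation}

\subsection{The rate for STIT kernels}
In the following theorem, $\ee$ is the probability with which we allow a ball of the covering to be cut.

\begin{theorem}\label{thm:rate}
Let $Y$ be a STIT tessellation in $\RR^d$ with intensity measure $\Lambda$ and lifetime $\lambda$, and let $W$ be contained in a ball of radius $r$. Then, for all $M\ge1$, $\delta>0$ and $0<\ee<\delta/2$,
\[
\PP(\Delta_M\ge\delta)\le 2\left(1+\frac{4\lambda r}{\ee}\right)^{2d}e^{-2M(\delta-2\ee)^2}.
\]
In particular, the choice $\ee=\delta/4$ gives \eqref{e:main}.
\end{theorem}

\begin{proof}
Let $\rho=\ee/(2\lambda)$, and take a maximal set of points of $W$ at mutual distances greater than $\rho$. The balls of radius $\rho/2$ about these points are disjoint and lie in a ball of radius $r+\rho/2$. Comparing volumes, there are $N\le(1+4\lambda r/\ee)^d$ points. By maximality, the balls $B_1,\dots,B_N$ of radius $\rho$ about them cover $W$. By \eqref{e:ball}, each $B_i$ meets $Y$ with probability at most $\ee$.

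For $1\le i,j\le N$, define the events
\begin{itemize}
\item $S_{ij}:=\{B_i\text{ and }B_j\text{ miss }Y\text{ and lie in the same cell}\}$,
\item $D_{ij}:=\{B_i\text{ and }B_j\text{ miss }Y\text{ and lie in different cells}\}$.
\end{itemize}
One of the two occurs unless $Y$ meets $B_i$ or $B_j$, so
\begin{equation}\label{e:gap}
\PP(S_{ij})+\PP(D_{ij})\ge1-2\ee .
\end{equation}
Points $x\in B_i$ and $y\in B_j$ share a cell on $S_{ij}$ and do not share one on $D_{ij}$. Therefore
\[
\PP(S_{ij})\le K_\infty(x,y)\le1-\PP(D_{ij}),\qquad
\PP_M(S_{ij})\le K_M(x,y)\le1-\PP_M(D_{ij}).
\]
Subtracting and using \eqref{e:gap}, we get
\begin{align*}
K_\infty(x,y)-K_M(x,y)&\le 1-\PP(D_{ij})-\PP_M(S_{ij})\le2\ee+\PP(S_{ij})-\PP_M(S_{ij}),\\
K_M(x,y)-K_\infty(x,y)&\le 1-\PP(S_{ij})-\PP_M(D_{ij})\le2\ee+\PP(D_{ij})-\PP_M(D_{ij}).
\end{align*}
Since the balls cover $W$, it follows that
\[
\Delta_M\le2\ee+\max_A\big(\PP(A)-\PP_M(A)\big),
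\]
where $A$ ranges over the at most $2N^2$ events $S_{ij}$, $D_{ij}$. A union bound and \eqref{e:hoeffding} give
\begin{equation}\label{e:N}
\PP(\Delta_M\ge\delta)\le2N^2e^{-2M(\delta-2\ee)^2},
\end{equation}
and the bound on $N$ finishes the proof.
\end{proof}

The theorem of O'Reilly and Tran is an immediate consequence.

\begin{cor}\label{cor:OT}
Inequality \eqref{e:OT} holds for all $M\ge1$, $\delta>0$ and $\tau\in(0,1)$, with $C=2(1+16\lambda r/\delta)^{2d}$. Moreover, for $\alpha\in(0,1)$, we have $\Delta_M<\delta$ with probability at least $1-\alpha$ whenever
\begin{equation}\label{e:M}
M\ge\frac{2}{\delta^2}\left(2d\log\Big(1+\frac{16\lambda r}{\delta}\Big)+\log\frac2\alpha\right).
\end{equation}
\end{cor}

\begin{proof}
The power of $M$ in \eqref{e:OT} is at least $1$, and the minimum there is at most $\delta^2/(4d+2)\le\delta^2/2$. Thus \eqref{e:main} implies \eqref{e:OT}. Condition \eqref{e:M} says that the right side of \eqref{e:main} is at most $\alpha$.
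\end{proof}

\begin{rem}
The statement in \cite{OT} lists $\delta$, $W$, $\tau$ and $d$ as the parameters of $C$, while the constants in its proof also depend on $\lambda$ and $\Pi$. Our constant is free of $\tau$ and of the cut directions. The dependence on $\lambda$ is unavoidable. Indeed, take $d=1$, $W=[0,1]$ and $\lambda=n\in\mathbb{N}$, so that $Y$ is a Poisson process of intensity $n$. Each of the $n$ intervals $[(k-1)/n,k/n]$ is missed by all of $Y_1,\dots,Y_M$ with probability $e^{-M}$, independently of the others. At the endpoints of such an interval, $K_M=1$ and $K_\infty=1/e$. Hence, for each fixed $M$,
\[
\PP(\Delta_M\ge1/2)\ge1-(1-e^{-M})^n\to1\qquad\text{as }n\to\infty,
\]
and no bound that tends to zero with $M$ can be uniform in $\lambda$.
\end{rem}

\subsection{The optimal constant in the exponent}
If we allow a polynomial factor in $M$, as \eqref{e:OT} does, a smaller $\ee$ recovers the exponent that Hoeffding's inequality gives for a single pair of points.

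\begin{cor}\label{cor:sharp}
In the setting of Theorem \ref{thm:rate}, for all $M\ge1$ and $\delta>0$,
\[
\PP(\Delta_M\ge\delta)\le2e^{2d}\left(1+\frac{16\lambda rM\delta}{d}\right)^{2d}e^{-2M\delta^2}.
\]
\end{cor}

\begin{proof}
If $2M\delta^2\le d$, the right side exceeds $1$. Otherwise $\ee=d/(4M\delta)$ is less than $\delta/2$, and $2M(\delta-2\ee)^2\ge2M\delta^2-8M\delta\ee=2M\delta^2-2d$. Now apply Theorem \ref{thm:rate}.
\end{proof}

\begin{rem}
The coefficient $2$ of $M\delta^2$ cannot be replaced by a larger constant. Suppose that $K_\infty(x,y)=1/2$ for some $x,y\in W$. Then $MK_M(x,y)$ is binomial with parameters $M$ and $1/2$. For $0<\delta<1/2$, Stirling's formula gives $\PP(\Delta_M\ge\delta)\ge e^{-MI(\delta)-o(M)}$, where
\[
I(\delta)=\left(\tfrac12+\delta\right)\log(1+2\delta)+\left(\tfrac12-\delta\right)\log(1-2\delta)=2\delta^2+O(\delta^4).
\]
\end{rem}

\subsection{Other random tessellations}
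The STIT construction entered the proof only through \eqref{e:ball}. The same rate therefore holds much more widely.

\begin{prop}\label{prop:general}
Let $Y$ be any random tessellation of $\RR^d$, let $W$ be compact, and define $K_M$, $K_\infty$ and $\Delta_M$ as before.
\begin{enumerate}
\item If $Y$ meets every ball of radius $\rho$ with probability at most $2L\rho$, for all $\rho>0$ and some $L>0$, then Theorem \ref{thm:rate} holds with $L$ in place of $\lambda$.
\item If $\PP(x\in Y)=0$ for all $x\in W$, and in particular if $Y$ is stationary, then for each $\delta>0$ there is a constant $C$ such that $\PP(\Delta_M\ge\delta)\le Ce^{-M\delta^2/2}$ for all $M\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
In the first part, the hypothesis takes the place of \eqref{e:ball}. For the second, note that \eqref{e:N} holds whenever $W$ is covered by $N$ balls, each meeting $Y$ with probability at most $\ee$. Since $Y$ is closed, the probability that it meets the ball of radius $\rho$ about $x\in W$ decreases to $\PP(x\in Y)=0$ as $\rho\downarrow0$. By compactness, such a covering exists for $\ee=\delta/4$, and we take $C=2N^2$. Finally, if $Y$ is stationary, then by Fubini's theorem $\PP(x\in Y)$ equals the expected volume of $Y\cap[0,1]^d$, which is zero.
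\end{proof}

For example, the first part applies with $L=\EE\xi$ to a STIT tessellation with a random lifetime $\xi$ of finite positive mean, and the second part needs no moment assumption on $\xi$. Since \eqref{e:ball} does not involve $\phi$, the directional distribution may also be random. This covers the uniformly rotated Mondrian process, with $L=d\lambda$ in the normalization of \cite{OO}, and improves the rate in \cite[Theorem 2]{OO} in the same way.

\section{Conclusion and further questions}

The uniform convergence rate of STIT kernels follows from the fact that a small ball is rarely cut. We close with two questions that this argument does not answer.

First, the bound \eqref{e:M} is the same for every distribution of cut directions, and we have not shown that its dependence on $d$ and $\lambda r$ is optimal. What is the correct order of $M$ for a given $\phi$ and $W$?

Second, the forest density estimators of \cite{OT} divide the indicator that two points share a cell by the volume of that cell. These weights are unbounded, so Hoeffding's inequality no longer applies directly. How much information about small cells is needed for a sharp uniform rate in that setting?

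\end{document}
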